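# FOUR RESPONSES OF LOGARITHMIC PRECISION RECOVER A DEEP CHOICE HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurate must four probability responses be to reveal a nested-logit hierarchy with unknown input scales? Four exact responses are known to suffice almost surely, but no uniform noise tolerance was known. We prove that inverse-polynomial relative error is enough, at every depth and arity. On $n$ items with polynomially bounded conditioning, four nonadaptive responses of $O(\log n)$ bits per entry give the exact tree in $O(n^2)$ operations, with parameter error linear in the response error. Polynomially many observed choices at four inputs therefore suffice.

We also determine what the fourth response buys. For random-utility-compatible models with known conditioning bounds, one deterministic design of three inputs identifies every model from $O(n\log n)$ bits per entry, and two responses cannot do so at any precision. However, every nonadaptive three-input design needs $\Omega(n)$ bits per entry, or exponentially many choices, to reach failure probability $n^{-8}$.

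## 1 INTRODUCTION

Does identification of a deep hierarchy from four responses survive noise? Anonymous (2026, Theorem 1) shows that four exact probability vectors determine a nested-logit model almost surely and that three cannot do so for every model. The reconstruction solves a small linear system at each merge and feeds the solution to the next level. A direct error analysis multiplies condition numbers along a path, which gives a tolerance exponentially small in the depth. That paper leaves uniform conditioning and sample bounds open.

We show that the condition numbers do not multiply. Measure the error of a message by the signed area between the true and computed vectors. For small input perturbations, the area at a parent is nearly a convex combination of the areas at its children. Errors therefore accumulate additively, and each condition number is paid only at its own merge.

This gives a uniform finite-precision form of the four-response theorem (Theorem 1) and a polynomial sample bound (Corollary 2). Once conditioning bounds are known, the exact boundary drops from four responses to three (Theorem 3). The saving costs exponentially more bits (Theorem 4).

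## 2 INFORMATION MODEL AND CLOSEST WORK

Let $T$ be a rooted tree with leaves $[n]$, $n\ge3$, and at least two children at each internal vertex. Identify each vertex with its set of leaves, and write $P_A=\sum_{i\in A}p_i$. For an input $x\in\mathbb R^n$, the choice probabilities $p(x)$ are defined by

$$f_i=b_i+a_ix_i,\qquad f_v=\frac1{k_v}\log\sum_{c\text{ child of }v}e^{k_vf_c},\qquad \frac{P_c}{P_v}=e^{k_v(f_c-f_v)}.\tag{1}$$

The tree and all parameters are unknown. We normalize $k_{\rm root}=1$ and $f_{\rm root}(0)=0$.

For $K\ge2$ and $\kappa,\gamma\in(0,1]$, a model is **$(K,\kappa,\gamma)$-conditioned** if:

- every $k_v$ and $|a_i|$ lies in $[1/K,K]$;
- $P_c(0)/P_v(0)\ge\kappa$ on every edge $v\to c$;
- $|k_w-k_v|\ge\gamma$ for every internal child $w$ of $v$.

Every model with nonzero slopes and distinct adjacent temperatures has such constants. A model is **ordered** if $k_w>k_v$ on every internal edge, which is the strict random-utility condition (Train, 2009).

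An **$\varepsilon$-response** at $x$ is any positive vector $\hat p$ with $|\log\hat p_i-\log p_i(x)|\le\varepsilon$ for all $i$. The errors may be adversarial. We call $\log_2(1/\varepsilon)$ the number of bits. **Recovery to accuracy $\eta$** means returning $T$ exactly and every $k_v$ and $a_i$ within a factor $e^{\pm\eta}$. Algorithms are measurable, and operation counts use real arithmetic with $\log$ and $\exp$.

**What is inherited?** Four ingredients come from Anonymous (2026): the contraction (2), its extension to partial nests, the derivative that separates false siblings, and the overlap of three refinements of a ternary vertex. We prove the forms needed here. Its Propositions 3 and 20 and Corollary 19 give local stability for ordered models, with unspecified constants that depend on the model and design.

| | Anonymous (2026) | This paper |
|---|---|---|
| Tolerated error with four responses | Local, not quantified | Explicit inverse polynomial |
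| Inexact multiway trees | Common predictor, exponential worst-case search | Exact tree in quadratic time |
| Observed choices | No bound | Polynomial bound |
| Three responses | Positive failure probability on the unrestricted ordered class | Sufficient on conditioned ordered classes, with nearly tight nonadaptive precision |

**What differs from other work?** Haghtalab et al. (2016) learn a logit response model from three strategies, with no hierarchy to recover. Benson et al. (2016) and Yu et al. (2026) identify nests by varying the offered set. The latter use $O(\log n)$ assortments and give finite-sample guarantees. Sontag (2002) and Alberti et al. (2026) identify general analytic models with $d$ parameters from $2d+1$ exact generic measurements, without a quantitative noise tolerance.

## 3 STABLE CONTRACTION FROM FOUR RESPONSES

A **block** is a leaf or a union of at least two children of one vertex $v$, called its *carrier*. In the second case put $k_A=k_v$, and define $f_A$ by restricting the sum in (1) to those children. For a leaf put $k_i=1/a_i$. The *host* of a block $A\ne[n]$ is the lowest vertex strictly containing it. Disjoint blocks with the same host are **siblings**, and their union is again a block.

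Given inputs $x^0,x^1,\dots$, define the entries of *row* $r$ by

$$F_A^{(r)}=f_A(x^r)-f_A(x^0),\qquad L_A^{(r)}=\log\frac{P_A(x^r)}{P_A(x^0)},\qquad u_A^{(r)}=k_AF_A^{(r)}.$$

The message $u_i$ of a leaf is its known input change. For siblings $A,B$ with union $C$, equation (1) gives, in every row,

$$L_A-L_B=c_Au_A-c_Bu_B,\qquad u_C=\log\big(w_Ae^{c_Au_A}+w_Be^{c_Bu_B}\big),\tag{2}$$

where $c_A=k_C/k_A$ and $w_A=P_A(x^0)/P_C(x^0)$, and likewise for $B$. Hats denote quantities computed from the responses.

**Fixed-row algorithm.** Given a failure probability $\delta\in(0,1)$, put

$$\rho=\frac{\delta}{100n^3K^2},\qquad 0<h\le\rho^3,\qquad \eta=\frac{\varepsilon}{\rho^4h}.$$

1. Query $x^0=0$ and three independent uniform points of $[-h,h]^n$.
2. Number the blocks as they are created, starting with the leaves. Visit pairs in order of their larger number and then their smaller number. Skip a pair if either member has already been merged.
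3. For a visited pair, solve the first equation of (2) for $\hat c_A,\hat c_B$ in rows 1 and 2. If this system is nonsingular and the absolute residual in row 3 is at most $K\varepsilon/(2\rho^7)$, merge the pair. Compute the new message in all three rows by (2).
4. Set $\hat k_{[n]}=1$, descend by $\hat k_A=\hat k_C/\hat c_A$, and set $\hat a_i=1/\hat k_i$. Collapse internal edges with $|\hat k_A-\hat k_C|\le4K\eta$.

**Theorem 1 (Uniform four-response recovery).** Fix a $(K,\kappa,\gamma)$-conditioned model of any depth and arity, ordered or not. With probability at least $1-\delta$ over the design, the following holds for every

$$0\le\varepsilon\le\gamma\kappa\rho^8h$$

and every choice of $\varepsilon$-responses. The algorithm recovers the model to accuracy $\varepsilon/(\rho^4h)$ in $O(n^2)$ operations.

With $h=\rho^3$, the required precision is $O(\log(nK/(\gamma\kappa\delta)))$ bits. The algorithm uses neither $\gamma$ nor $\kappa$. Since $\kappa$ bounds only branch probabilities, leaf probabilities may be exponentially small.

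**Upper-bound mechanism.** In rows 1 and 2, let $E_A=\hat u_A/k_A-F_A$ and $m_A=\det(F_A,E_A)$. Solving the same two rows at every merge yields

$$m_C=w_Am_A+w_Bm_B+\text{noise}+\text{remainder}.$$

No inverse determinant multiplies the first two terms. The remainder contains the curvature of log-sum-exp and products of errors. For $h\le\rho^3$ it costs a factor of at most $1+1/n$ per level. Appendices A and B give the proof.

**Corollary 2 (Observed choices).** Suppose also that $p_i(0)\ge\mu$ for all $i$. For a target accuracy $\eta_0>0$, put $h=\rho^3$ and $\varepsilon=\rho^7\min\{\eta_0,\gamma\kappa\rho^4\}$. Then $\lceil24\log(8n/\delta)/(\mu\varepsilon^2)\rceil$ independent choices at each of the four inputs give recovery to accuracy $\eta_0$ with probability at least $1-2\delta$.

**Biases and predictions.** The bias $b_i$ is the sum of $k_v^{-1}\log(P_c(0)/P_v(0))$ along the path to $i$. When $3\varepsilon\le\eta\le1$, substituting the estimates gives error at most $2nK\eta\log(e/\kappa)$.

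Anonymous (2026, Theorem 16) bounds the total variation between two models on one tree, on every menu, by

$$\frac{E+D\sqrt{\log^2n+2\log n+2}}{2t}.$$

Here $E$ bounds the differences of leaf utilities, $D$ bounds the differences of temperatures $1/k_v$, and $t$ is the least temperature in either model. Our estimate thus has total-variation error $O(nK^2\eta\log(e/\kappa))$ on all of $[-1,1]^n$ and all menus.

## 4 FROM FOUR RESPONSES TO THREE: A PRECISION BOUNDARY

**Theorem 3 (A universal three-input design).** Let $\mu\in(0,1]$ and $\lambda=\gamma\mu/(100n^2K^5)$, and query

$$x^0=0,\qquad x^1_i=\lambda^i,\qquad x^2_i=(i/n)\lambda^i.$$

For $\eta\in[0,1]$ and $\varepsilon\le\eta\lambda^{2n+1}$, a deterministic algorithm recovers every ordered $(K,\mu,\gamma)$-conditioned model with $\min_ip_i(0)\ge\mu$ to accuracy $\eta$.

There is no exceptional set of models. This is consistent with the earlier lower bound, which concerns one algorithm for all values of $K,\mu,\gamma$ at once.

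**Theorem 4 (Precision lower bound).** There are absolute constants $K_0\ge2$ and $c\in(0,1/2]$ with the following property. Let $\mathcal M_n$ consist of the ordered $(K_0,c/n,c)$-conditioned models with $\min_ip_i(0)\ge c/n$. Let $\ell$ be an integer with $1\le\ell\le n/180$. For every randomized nonadaptive algorithm using three inputs in $[-1,1]^n$, there are a model in $\mathcal M_n$ and a rule giving $2^{-\ell}$-responses under which it returns a wrong tree with probability at least $c\ell^{-7}$.

If the algorithm instead observes $N$ choices in total, its worst-case error probability is at least $c\ell^{-7}-N2^{-\ell}$.

**Lower-bound mechanism.** Theorem 3 gives each item its own scale, whereas $\ell$ bits distinguish only $O(\ell)$ scales. Among $180\ell$ items we find three pairs whose perturbations have comparable size and shape. After a change of basis, these configurations lie in one compact set. On that set, two ways of joining the three pairs produce identical responses on a uniformly positive volume of parameters. Appendices C and D prove Theorems 3 and 4.

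**Proposition 5 (Elementary limits).** Both statements allow randomized adaptive algorithms.

(a) With two exact responses, the probability of exact recovery is zero for almost every flat model.

(b) With any fixed number of inputs in $[-1,1]^n$, recovering the tree on $\mathcal M_n$ with probability $1/2$ requires $\Omega(\log n)$ bits.

For nonadaptive designs in $[-1,1]^n$ on $\mathcal M_n$, at failure probability $n^{-8}$, the results combine as follows.

| Inputs | Exact recovery | Bits to recover the tree | Choices to recover the tree |
|---|---|---|---|
| 2 | Impossible | $\Omega(n)$ | $2^{\Omega(n)}$ |
| 3 | Possible | $\Omega(n)$ and $O(n\log n)$ | $2^{\Omega(n)}$ |
| 4, or any larger constant | Possible | $\Theta(\log n)$ | $n^{O(1)}$ |

## 5 LIMITATIONS AND CONCLUSION

The exponents in Theorem 1 and Corollary 2 are large and have not been optimized, so they do not give practical sample sizes. The design needs a bound $K$ and uses small perturbations. Membership in the nested-logit family is assumed. Theorem 4 leaves open adaptive three-input designs and designs allowed a constant failure probability. The three-input precision bounds differ by a logarithmic factor.

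Under these conditions, depth does not obstruct stable recovery. Four is the least number of nonadaptive responses for which logarithmic precision achieves every inverse-polynomial failure probability.

## A BLOCKS AND THE AREA IDENTITY

The function $f_A$ depends only on the inputs $x_A$ of its items, and $\partial f_A/\partial x_j=a_jp_j/P_A$ for $j\in A$. For blocks $A\subseteq S$, the quantity $\log(P_A/P_S)$ is a sum of at most $n-1$ terms $k_v(f_{A'}-f_{A''})$ with $A',A''\subseteq S$. Hence

$$|f_A(x)-f_A(0)|\le K\|x_A\|_\infty,\qquad\left|\log\frac{P_A(x)}{P_S(x)}-\log\frac{P_A(0)}{P_S(0)}\right|\le2(n-1)K^2\|x_S\|_\infty.\tag{3}$$

**Lemma 6 (Block structure).**

(a) Every partition of $[n]$ into at least two blocks contains a sibling pair.

(b) Any sequence of sibling merges from the leaves to $[n]$ creates every vertex of $T$. If a nonleaf block $A$ is merged into $C$, then $|k_A-k_C|\ge\gamma$ when $A$ is a vertex of $T$, and $k_A=k_C$ otherwise.

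(c) If disjoint blocks $A,B$ are not siblings, there are a vertex $w$ and a leaf $j\in w\setminus(A\cup B)$ such that $p_j(0)/P_w(0)\ge\kappa/n$ and, at every input,

$$\left|\partial_{x_j}\log(P_A/P_B)\right|\ge\frac\gamma K\,\frac{p_j}{P_w}.$$

*Proof.* Every block other than $[n]$ is a union of some, but not all, children of its host.

(a) Choose $A$ with a deepest host $w$, and choose $B$ meeting $w\setminus A$. The host of $B$ is not deeper than $w$. It is not above $w$ either, since then $B\supseteq w$. So it equals $w$.

(b) Let $C$ be the smallest created block containing an internal vertex $w$. If the carrier of $C$ were above $w$, one of the two blocks merged into $C$ would contain $w$. Thus the carrier is $w$, and $C=w$. For the second claim, the carrier of $C$ is the host of $A$. This is the parent of $A$ when $A$ is a vertex, and the carrier of $A$ otherwise.

(c) Let $v$ be the least common ancestor of the two hosts. One host, say that of $A$, lies at or below a child $w$ of $v$. Then $B$ is disjoint from $w$, and some child of $w$ is disjoint from $A$. Let $j$ be the leaf of that child with largest baseline probability, so that $p_j(0)/P_w(0)\ge\kappa/n$.

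By (1), neither $\log(P_A/P_w)+k_wf_w$ nor $\log(P_B/P_v)+k_vf_v$ depends on $x_j$. Therefore $\log(P_A/P_B)$ equals $(k_v-k_w)f_w$ plus terms independent of $x_j$. Differentiate. ∎

From now on, $F_A,L_A,u_A$ without a superscript are the planar vectors of rows 1 and 2, and $|\cdot|$ is the Euclidean norm. Define

$$G_A=\hat u_A/k_A,\qquad E_A=G_A-F_A,\qquad m_A=\det(F_A,E_A)=\det(G_A,E_A),\qquad\sigma=6K\varepsilon.$$

At a leaf, $E_i=0$. The third-row values $G_A^{(3)}$ and $E_A^{(3)}$ are defined in the same way.

**Lemma 7 (Area identity).** Suppose siblings $A,B$ with $\det(G_A,G_B)\ne0$ are merged into $C$ using rows 1 and 2. Put $s_A=\hat c_A/c_A$ and $D_C=F_C-w_AF_A-w_BF_B$. There is a vector $\nu_A$ with $|\nu_A|\le\sigma$ such that

$$(s_A-1)G_A=E_C-E_A+\nu_A,\qquad\det(G_A,E_C)=m_A-\det(G_A,\nu_A),\tag{4}$$

and likewise for $B$. Moreover,

$$|E_C|\le\frac{|G_B|\,|\det(G_A,E_C)|+|G_A|\,|\det(G_B,E_C)|}{|\det(G_A,G_B)|},\tag{5}$$

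$$m_C=w_A\det(G_A,E_C)+w_B\det(G_B,E_C)+\det(D_C-w_AE_A-w_BE_B,\,E_C).\tag{6}$$

*Proof.* The fitted equations say that $\hat c_A\hat u_A-\hat L_A=\hat c_B\hat u_B-\hat L_B$. The observed masses satisfy $\hat w_Ae^{\hat L_A}+\hat w_Be^{\hat L_B}=e^{\hat L_C}$. Together these give

$$\hat u_C=\hat c_A\hat u_A-(\hat L_A-\hat L_C).$$

The same identity holds without hats. Subtracting and dividing by $k_C$ gives the first equation of (4), with

$$\nu_A=\big[(\hat L_A-\hat L_C)-(L_A-L_C)\big]/k_C.$$

Each observed log mass has error at most $\varepsilon$, so $|\nu_A|\le4\sqrt2K\varepsilon\le\sigma$. Taking the determinant with $G_A$ gives the second equation.

Inequality (5) is Cramer's rule for $E_C$ in the basis $G_A,G_B$. For (6), substitute $F_C=w_AG_A+w_BG_B+D_C-w_AE_A-w_BE_B$ into $\det(F_C,E_C)$. ∎

## B PROOF OF UNIFORM FOUR-RESPONSE RECOVERY

Put $H=2Kh$. The hypotheses give

$$\eta\le\gamma\kappa\rho^4,\qquad\sigma=3\eta\rho^4H,\qquad KH\le\rho^2/(2n).$$

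By (3), $|F_A^{(r)}|\le H/2$ and $|L_A^{(r)}|\le(n-1)KH$. Every ratio $p_j/P_A$ with $j\in A$ stays within a factor of two of its baseline value on $[-h,h]^n$.

**A reference run.** Run step 2 of the algorithm, merging a visited pair exactly when it is a sibling pair. Any two surviving blocks have been tested, so Lemma 6(a) shows that the run ends at $[n]$. Its family $\mathcal B$ of $2n-1$ blocks depends only on $T$. We will show that the actual algorithm follows this run. A union bound over $\mathcal B$ therefore suffices, even for multiway trees.

**A good design.** For disjoint $A,B\in\mathcal B$, let $R_{AB}$ be the row-3 residual computed from exact messages and exact responses. We claim that, with probability at least $1-\delta$, all blocks and disjoint pairs in $\mathcal B$ satisfy

$$|F_A^{(2)}|\ge\rho H,\qquad|\det(F_A,F_B)|\ge\rho^2H^2,\qquad|R_{AB}|\ge\gamma\kappa\rho H\ \text{ for nonsiblings}.\tag{7}$$

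Let $j$ be the leaf of $A$ with largest baseline probability. Then $f_A$ is monotone in $x_j$, with derivative of magnitude at least $1/(2nK)$ on the query box. Condition on all design coordinates except $x_j^r$. The probability that $F_A^{(r)}$ lies in a given interval of length $2\rho H$ is at most

$$\frac{2\rho H\cdot2nK}{2h}=4nK^2\rho.$$

This bounds each failure of the first inequality. When $|F_B^{(2)}|\ge\rho H$, failure of the second confines $F_A^{(1)}$ to such an interval, so the same bound applies.

For the third inequality, take $j$ from Lemma 6(c). The coordinate $x_j^3$ enters $R_{AB}$ only through $L_A^{(3)}-L_B^{(3)}$. The derivative has magnitude at least $\gamma\kappa/(2nK)$, so the failure probability is again at most $4nK^2\rho$.

There are at most $6n^2$ events, and $24n^3K^2\rho\le\delta$. Assume (7) from here on.

**Errors in rows 1 and 2.** Put

$$\xi=12n\sigma/\rho^2=36n\eta\rho^2H,$$

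so that $\xi\le\min\{\eta H,\rho^2H/(8n)\}$. Compute the noisy messages along the reference run. We prove by induction that a block $C$ of height $d$ in its merge tree satisfies

$$|E_C|\le\xi,\qquad|m_C|\le d(1+1/n)^dH\sigma.\tag{8}$$

This holds at the leaves. Whenever disjoint $A,B\in\mathcal B$ have $|E_A|,|E_B|\le\xi$, inequalities (7) give

$$\rho H/2\le|G_A|,|G_B|\le H,\qquad|\det(G_A,G_B)-\det(F_A,F_B)|\le2\xi H\le\tfrac12|\det(F_A,F_B)|.\tag{9}$$

Let $C=A\cup B$ and $M=\max\{|m_A|,|m_B|\}+H\sigma$. By induction,

$$M\le d(1+1/n)^{d-1}H\sigma\le3nH\sigma.$$

By (4), both $|\det(G_A,E_C)|$ and $|\det(G_B,E_C)|$ are at most $M$. Then (5) gives $|E_C|\le4M/(\rho^2H)\le\xi$.

The function $t\mapsto\log(w_Ae^t+w_B)$ has second derivative in $[0,1/4]$. Hence

$$0\le D_C^{(r)}\le k_C\big(F_A^{(r)}-F_B^{(r)}\big)^2/8,$$

and $|D_C|\le KH^2/4$. Equation (6) now yields

$$|m_C|\le M+\left(\frac{KH^2}4+\xi\right)\frac{4M}{\rho^2H}\le\left(1+\frac1n\right)M.$$

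This proves (8).

**Coefficients and row 3.** Put $\beta=\eta/(3n)$. Equations (4), (8) and (9) give

$$|s_A-1|\le\frac{2\xi+\sigma}{\rho H/2}\le216n\eta\rho\le\beta.\tag{10}$$

In row 3, the computed value is

$$G_C^{(3)}=k_C^{-1}\log\Big(\hat w_Ae^{k_Cs_AG_A^{(3)}}+\hat w_Be^{k_Cs_BG_B^{(3)}}\Big).$$

Log-sum-exp is 1-Lipschitz in the maximum norm, and each log weight has error at most $2\varepsilon$. Thus

$$|E_C^{(3)}|\le(1+\beta)\max\{|E_A^{(3)}|,|E_B^{(3)}|\}+\beta H/2+2K\varepsilon.$$

Since $2K\varepsilon\le\beta H/2$, iteration gives $|E_C^{(3)}|\le n(1+\beta)^n\beta H\le\eta H$.

**The tests.** For disjoint $A,B\in\mathcal B$, let $J$ be the determinant of the three-row matrix $[F_A,F_B,L_A-L_B]$. Let $\hat J$ be that of $[G_A,G_B,\hat L_A-\hat L_B]$. Column elimination gives

$$R_{AB}=J/\det(F_A,F_B),\qquad\hat R_{AB}=\hat J/\det(G_A,G_B).$$

In both matrices, entries of the first two columns are at most $H$ in magnitude, and entries of the third are at most $2nKH$. Corresponding entries differ by at most $\eta H$. Expanding the six products gives $|\hat J-J|\le30nK\eta H^3$. By (7) and (9),

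$$\left|\hat R_{AB}-R_{AB}\frac{\det(F_A,F_B)}{\det(G_A,G_B)}\right|\le\frac{60nK\eta H}{\rho^2}\le\frac{\eta H}{4\rho^3}=\frac{K\varepsilon}{2\rho^7}\le\frac{\gamma\kappa\rho H}4.$$

Siblings have $R_{AB}=0$ and pass. For nonsiblings, the ratio of determinants is at least $2/3$, so $|\hat R_{AB}|\ge\frac5{12}\gamma\kappa\rho H$ and the test fails. By induction over the tests, the algorithm follows the reference run. It visits fewer than $2n^2$ pairs, each at constant cost when masses are cached.

**Parameters.** The ratio $\hat k_A/k_A$ is a product of fewer than $n$ factors $1/s$. By (10), it lies in $[e^{-\eta},e^\eta]$. For nonleaf blocks this gives $|\hat k_A-k_A|\le2K\eta$. Since $8K\eta<\gamma$, Lemma 6(b) shows that step 4 returns exactly $T$. This proves Theorem 1. ∎

**Proof of Corollary 2.** Every queried probability is at least $\mu/2$. By the multiplicative Chernoff bound, a frequency from $N$ choices has relative error above $\varepsilon/2$ with probability at most $2e^{-N\mu\varepsilon^2/24}$. A union bound over $4n$ entries shows that the frequencies are $\varepsilon$-responses with probability at least $1-\delta$. Apply Theorem 1. ∎

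## C PROOF FOR THE UNIVERSAL THREE-INPUT DESIGN

Suppose every item of a block $A$ has index at least $i$. Put $q_A=p_i(0)/P_A(0)$ if $i\in A$, and $q_A=0$ otherwise. Then

$$|F_A^{(r)}-q_Aa_ix_i^r|\le3nK^3\lambda^{i+1},\qquad r=1,2.\tag{11}$$

Indeed, setting every coordinate except $x_i$ to zero changes $f_A$ by at most $K\lambda^{i+1}$. If $i\in A$, then along the remaining segment (3) shows that $p_i/P_A$ changes by at most $2nK^2\lambda$. Integrating $\partial_{x_i}f_A$ proves (11).

**Recovering a binary refinement.** Start with $S=[n]$. Given a nonleaf block $S$, let $i=\min S$, and let $i=v_0,v_1,\dots,v_d$ be the path to the carrier of $S$. The sets

$$S_t=S\cap(v_t\setminus v_{t-1}),\qquad1\le t\le d,$$

are blocks, and $S_t$ is a sibling of $v_{t-1}$. Write $q_t=p_i(0)/P_{v_t}(0)$.

For $j\in S_t$, the difference $L_i^{(1)}-L_j^{(1)}$ is a sum of fewer than $n$ terms $k_v(F_A^{(1)}-F_{A'}^{(1)})$ with $A,A'\subseteq S$. There is one term for each internal vertex between $i$ and $j$. By (11), the sum is within $6n^2K^4\lambda^{i+1}$ of $a_i\lambda^i\Phi_t$, where

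$$\Phi_t=\sum_{1\le l<t}k_{v_l}(q_{l-1}-q_l)+k_{v_t}q_{t-1}>0.$$

Ordering gives $\Phi_t-\Phi_{t+1}=(k_{v_t}-k_{v_{t+1}})q_t\ge\gamma\mu$. The observable number $|\hat L_i^{(1)}-\hat L_j^{(1)}|/\lambda^i$ differs from $|a_i|\Phi_t$ by at most

$$6n^2K^4\lambda+4\varepsilon/\lambda^n\le\gamma\mu/(10K).$$

Sort these numbers in decreasing order and cut at gaps larger than $\gamma\mu/(2K)$. This returns $S_1,\dots,S_d$ in order. Recurse within each $S_t$, and then attach the $S_t$ to $i$ one after another. The result is a complete sequence of sibling merges.

**Recovering the parameters.** Contract along this sequence using rows 1 and 2. We claim that a block of height $d$ in the merge tree satisfies $|E_C|+\sigma\le(7n)^d\sigma$. Since $d\le n-1$, this bound is at most $\lambda^{-n}\varepsilon\le\eta\lambda^{n+1}$.

If the claim holds for $A$ and $i=\min A$, then (11) gives

$$\left\|\frac{G_A}{q_Aa_i\lambda^i}-(1,i/n)\right\|_\infty\le\frac{4nK^4\lambda}\mu\le\frac1{50n}.$$

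Disjoint blocks have different least indices. Their normalized vectors therefore have determinant at least $0.9/n$ in magnitude, and squared norms at most $2.1$. Hence $|\det(G_A,G_B)|\ge|G_A||G_B|/(3n)$. Equations (4) and (5) give

$$|E_C|\le3n(|E_A|+|E_B|+2\sigma),$$

which proves the claim by induction.

Also $|G_A|\ge\mu\lambda^n/(2K)$, so (4) gives $|s_A-1|\le\eta\gamma/(25n^2K^4)$. Descending from the root yields $|\log(\hat k_A/k_A)|\le\eta\gamma/(10K)$. For nonleaf blocks, $|\hat k_A-k_A|\le\gamma/5$. By Lemma 6(b), collapsing internal edges with estimated gap below $\gamma/2$ returns $T$. This proves Theorem 3. ∎

## D PROOF OF THE PRECISION LOWER BOUND

Put $\varepsilon=2^{-\ell}$ and $m=180\ell$.

### D.1 THE HARD FAMILY

Choose three disjoint pairs $A_1,A_2,A_3$ and a further item $o$, all within $[m]$. Let $R$ consist of all items outside the pairs, so $o\in R$. The root has children $R$ and $g=A_1\cup A_2\cup A_3$. In the tree $T_s$, the children of $g$ are $A_s$ and a vertex $v$ joining the other two pairs.

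Each $X\in\{A_1,A_2,A_3,R\}$ is a flat nest with $k_X=1/\tau_X$ and $f_X=b_X+\tau_X\varphi_X$, where

$$\varphi_{A_s}(x)=\log\sum_{i\in A_s}e^{\alpha_ix_i},\qquad\varphi_R(x)=\log\Big(e^{\alpha_ox_o}+\frac1{n-7}\sum_{j\in R\setminus\{o\}}e^{x_j}\Big).$$

In this appendix the common utility shift is fixed by $b_R=0$. The parameter ranges are

$$\tau_X\in(\tfrac16,\tfrac15),\qquad k_g,k_v\in(2,3),\qquad\alpha=(\alpha_i)_{i\in g}\in(0,10^{-3})^6,\qquad\alpha_o\in\{\tfrac14,1\}.$$

The model is ordered when $k_v>k_g$. At a given input, the conditional probabilities within the four flat nests depend only on $\alpha$ and $\alpha_o$.

Each path has at most four internal vertices, all inverse temperatures are at most 6, and all slopes are at most $1/5$. Thus each $\log p_i$ is 10-Lipschitz in the maximum norm.

### D.2 NORMALIZING A DESIGN

Fix three inputs and write $d_i=(x_i^1-x_i^0,\,x_i^2-x_i^0)$.

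**The response rule.** For $i=1,\dots,m$ in turn, move $(x_i^1,x_i^2)$ within a square of side $a=\varepsilon/10$ that contains it and lies in $[-1,1]^2$. Require the new $d_i$ to have norm above $a/4$ and distance above $a/(4m)$ from each earlier line $\mathbb Rd_j$.

The excluded area is at most $(\pi/16+\sqrt2/2)a^2<a^2$, so this is possible. Taking the first admissible rational point makes the choice measurable. Afterward,

$$|\det(d_i,d_j)|\ge\frac{\varepsilon^2}{1600m}\qquad(i\ne j,\ i,j\le m).\tag{12}$$

The oracle returns the exact probabilities at the moved inputs. By the Lipschitz bound, these are $\varepsilon$-responses at the original inputs. We use the moved inputs from now on.

**Finding comparable pairs.** Let $\circ$ denote the coordinatewise product. For $t=1,\dots,m/2$, choose an unused $i_t\le m$ maximizing $\|d_{i_t}\|_\infty$. Then choose another unused $j_t\le m$ maximizing $|\det(d_{i_t},d_{j_t})|$. Put

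$$\Delta_t=\max\{|\det(d_{i_t},d_{j_t})|,\ |\det(d_{i_t},d_{i_t}\circ d_{i_t})|\}\le16.$$

Some $t$ satisfies $\Delta_{t+s}\ge\Delta_t/2$ for all $s=1,2,3$. Otherwise we could repeatedly advance at most three steps and halve $\Delta$, at least $30\ell-1$ times. With (12), this would give $16\cdot2^{1-30\ell}\ge4^{-\ell}/(1600m)$, which is false.

For such a $t$, take $o=i_t$ and $A_s=\{i_{t+s},j_{t+s}\}$. Exchange the two rows if necessary so that $|d_o^{(1)}|=\|d_o\|_\infty$. Express planar vectors in the basis

$$z_1=d_o,\qquad z_2=(0,W),\qquad W=\Delta_t/|d_o^{(1)}|\le8.$$

A vector $Y$ has new coordinates $Y^{(1)}/d_o^{(1)}$ and $\pm\det(d_o,Y)/\Delta_t$. By the greedy choices, the coordinate vector $y_i$ of $d_i$ lies in $[-1,1]^2$ for every $i\in g$.

Write $*$ for the product $\circ$ in the new coordinates. The coordinates of $z_1\circ z_1$ are at most 2 in magnitude. Also $z_1\circ z_2=d_o^{(2)}z_2$ and $z_2\circ z_2=Wz_2$. So all structure constants of $*$ are at most 8 in magnitude. Finally, each of the three pairs $(i,j)=(i_{t+s},j_{t+s})$ satisfies

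$$\max\{|\det(y_i,y_j)|,\ |\det(y_i,y_i*y_i)|\}\ge\tfrac12.\tag{13}$$

**The outside nest.** Consider $e^{\varphi_R(x^1)}-e^{\varphi_R(x^0)}$ for the two values of $\alpha_o$. Since $e^x-\frac14e^{x/4}\ge\frac16$ on $[-1,1]$, the two results differ by at least $|d_o^{(1)}|/6$. One of them has magnitude at least $|d_o^{(1)}|/12$.

Fix that value of $\alpha_o$. As $e^{\varphi_R}\le2e$, the original first coordinate of $u_R$ has magnitude at least $|d_o^{(1)}|/70$. In the new coordinates, therefore,

$$|u_R|\ge1/70.\tag{14}$$

Put $\zeta=u_R/|u_R|$.

### D.3 A UNIFORM COLLISION

A *configuration* is a tuple $\omega=(*,(y_i)_{i\in g},(x_i^0)_{i\in g},\zeta)$ with the following properties:

- $*$ is the coordinatewise product written in some basis, with structure constants at most 8 in magnitude;
- $y_i\in[-1,1]^2$, $x_i^0\in[-1,1]$ and $|\zeta|=1$;
- each pair satisfies (13).

Let $\Omega$ be the closure of the set of configurations. It is compact and does not depend on $n$ or $\ell$.

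The merge operation

$$M_w(X,Y)=\log\big(1+w(e^X-1)+(1-w)(e^Y-1)\big)$$

is a power series without constant term, so it can be evaluated with the product $*$. The norm $\|\cdot\|=32\|\cdot\|_\infty$ is submultiplicative for $*$. For $w\in[0,1]$ and $\|X\|,\|Y\|\le r\le1/4$, the series converges absolutely and uniformly, with $\|M_w(X,Y)\|\le-\log(2-e^r)\le2r$.

All arguments below have norm at most $0.192$. The resulting maps are thus analytic in the model parameters, and they and their derivatives are continuous in $\omega\in\Omega$. The usual log-sum-exp identities extend to $\Omega$ by continuity.

For a pair $A=\{i,j\}$, the message is $u_A=M_w(\alpha_iy_i,\alpha_jy_j)$ with $w=e^{\alpha_ix_i^0}/(e^{\alpha_ix_i^0}+e^{\alpha_jx_j^0})$. Let $\pi$ be the vector of baseline masses of the four flat nests, a point of the open three-dimensional simplex. Put

$$\theta=(\pi,\tau_{A_1},\tau_{A_2},\tau_{A_3},k_g,k_v).$$

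In $T_s$, write $C=A_s$ and let $A,B$ be the other pairs. With merge weights determined by $\pi$, equation (2) becomes

$$\begin{aligned}u_v&=M(k_v\tau_Au_A,\ k_v\tau_Bu_B),\\u_g&=M\big((k_g/k_v)u_v,\ k_g\tau_Cu_C\big),\qquad F_g=u_g/k_g,\\L_A-L_B&=k_v\tau_Au_A-k_v\tau_Bu_B,\\L_A-L_C&=k_v\tau_Au_A-u_v+(k_g/k_v)u_v-k_g\tau_Cu_C.\end{aligned}\tag{15}$$

These formulas define a map between eight-dimensional spaces,

$$\Theta_s(\theta)=\big(\pi,\ L_{A_1}-L_{A_3},\ L_{A_2}-L_{A_3},\ \det(F_g,\zeta)\big).$$

**Lemma 8 (Uniform collision).** There are a finite set $\mathcal A\subset(0,10^{-3})^6$, a compact set $Q$ of parameters $\theta$ with $k_v>k_g$, and $c_1>0$ with the following property. For every $\omega\in\Omega$, there are $\alpha\in\mathcal A$, indices $s\ne s'$, a ball $U\subset Q$ of volume at least $c_1$, and a smooth injection $\Psi:U\to Q$ such that, on $U$,

$$\Theta_{s'}\circ\Psi=\Theta_s,\qquad|\det D\Psi|\ge c_1,\qquad|F_g(s',\Psi(\theta))-F_g(s,\theta)|\le10^{-4}.$$

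*Proof.* Fix $\omega\in\Omega$.

*Independent messages.* For a pair $A=\{i,j\}$, the Taylor coefficients of $u_A$ at $\alpha=0$ include $y_i/2$, $y_j/2$ and $x_i^0y_i/4+y_i*y_i/8$. By (13) these span the plane, so the values of $u_A$ do too. Different pairs depend on different variables. Hence the three determinants $\det(u_{A_s},u_{A_{s'}})$ are nonzero analytic functions on $(-10^{-3},10^{-3})^6$. Choose a positive $\alpha$ at which none vanishes.

*A regular center.* Fix the $\tau$'s and a common value $k_v=k_g$. In each tree, $\det(u_v,u_C)$ is analytic in $\pi$. It is not identically zero, since $u_v\to k_v\tau_Au_A$ as $\pi_B/\pi_A\to0$.

Likewise, $u_g\to k_g\tau_{A_s}u_{A_s}$ as $\pi$ concentrates on $A_s$. Some $u_{A_s}$ is not parallel to $\zeta$, so $\det(u_g,\zeta)$ is not identically zero. Choose $\pi$ at which all these determinants are nonzero, and call the resulting point $\theta^*$.

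Each $\Theta_s$ has a smooth left inverse near $\theta^*$. The third equation of (15) gives $k_v\tau_A$ and $k_v\tau_B$, and hence $u_v$. The fourth gives $k_g/k_v$ and $k_g\tau_C$, and hence $u_g$. Finally, $k_g=\det(u_g,\zeta)/\det(F_g,\zeta)$. Thus each $\Theta_s$ is a local diffeomorphism.

*Two trees on the same side.* This step adapts the overlap argument of Anonymous (2026, Appendix F). On the hyperplane $k_v=k_g$, the three maps $\Theta_s$ agree, as do the three values of $F_g$. Each local diffeomorphism $\Theta_1^{-1}\circ\Theta_s$ therefore fixes this hyperplane near $\theta^*$, and either preserves or exchanges its sides.

Two indices $s\ne s'$ behave alike. For them, $\Psi=\Theta_{s'}^{-1}\circ\Theta_s$ preserves the side $k_v>k_g$. Choose $\theta_0$ on that side, so close to $\theta^*$ that the two values of $F_g$ differ by less than $10^{-4}$.

*Uniformity.* Keep $\alpha$ fixed, and apply the inverse function theorem with the continuous parameter $\omega$ at $\theta_0$ and $\Psi(\theta_0)$. On a sufficiently small fixed ball about $\theta_0$, the conclusions persist for all nearby points of $\Omega$, with one compact set and one positive constant. Finitely many such neighborhoods cover $\Omega$. Take the unions of their choices of $\alpha$ and of their compact sets, and the least of their constants. ∎

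### D.4 A FIXED HARD TARGET

Let $\gamma_0>0$ be the minimum of $k_v-k_g$ on $Q$. By (1), the differences $f_{A_s}(x^0)-f_R(x^0)$ are smooth functions of $(\pi,k_g,k_v)$. These functions do not depend on the design and are diffeomorphisms in $\pi$. The biases $b_{A_s}$ differ from them by bounded terms independent of $\pi$. So on $Q$ the biases are bounded by an absolute constant $b_*$. The Jacobian determinant of the change from $\pi$ to the biases is also bounded away from zero by an absolute constant.

Define a prior, independently of the algorithm, by choosing the following independently and uniformly:

- the seven special items in $[m]$ and the tree index $s$;
- $\alpha\in\mathcal A$ and $\alpha_o\in\{1/4,1\}$;
- the three biases in $[-b_*,b_*]$ and the four $\tau$'s in $(1/6,1/5)$;
- $(k_g,k_v)\in(2,3)^2$ subject to $k_v-k_g\ge\gamma_0$.

All slopes, temperatures and gaps are bounded above and below by positive absolute constants. Every $p_i(0)$ is at least an absolute constant over $n$. Thus the prior is supported on $\mathcal M_n$ for suitable $K_0$ and $c$.

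Fix the algorithm's coins, and hence its design. Choose the special items and $\alpha_o$ as in D.2, and apply Lemma 8. Let $I$ be the middle third of $(1/6,1/5)$. For $\theta\in U$, the last coordinates of $\Theta_s$ and $\Theta_{s'}\circ\Psi$ agree, so

$$F_g(s',\Psi(\theta))-F_g(s,\theta)=\chi(\theta)u_R$$

for a smooth scalar function $\chi$. By (14), $|\chi|\le0.007<1/90$. For $\tau_R\in I$, pair the models

$$(T_s,\theta,\tau_R)\qquad\text{and}\qquad(T_{s'},\Psi(\theta),\tau_R+\chi(\theta)).$$

Both lie in the support of the prior. They share $\pi$ and all differences $L_{A_i}-L_{A_j}$. They also share $L_g-L_R=F_g-\tau_Ru_R$ and the conditional probabilities within each flat nest. Hence their three responses coincide. Their trees differ, so the algorithm errs on at least one model of each pair.

The pairing is injective, with Jacobian determinant at least $c_1$ in magnitude. In the coordinates $(\theta,\tau_R)$, the failures therefore occupy volume at least $\min\{1,c_1\}\,c_1/90$. The required discrete choices have prior probability at least an absolute constant times $m^{-7}$. So the prior-averaged error is at least $c\ell^{-7}$ for every value of the coins, after decreasing $c$ if needed. Averaging over the coins and applying Fubini's theorem gives one fixed model with this error probability.

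Our responses are probability vectors within total variation $1-e^{-\varepsilon}\le\varepsilon$ of the truth. An algorithm using $N$ choices can be simulated by sampling from them, which changes its error probability by at most $N\varepsilon$. This proves Theorem 4. ∎

## E PROOF OF THE ELEMENTARY LIMITS

(a) Fix the coins, and use the coordinates $y_i=b_i+a_ix_i^0$ and $a_i$ for a flat model. The vector $y$ determines the first response and hence $t=x^1-x^0$. The second response is the softmax of $(y_i+a_it_i)_i$.

If some $t_i=0$, this response is unchanged when $a_i$ varies. Otherwise it is unchanged when $a$ moves along $(1/t_i)_i$. On each such line, the algorithm is correct for at most one slope vector. Fubini's theorem, over the parameters and the coins, proves the claim.

(b) For each maximum matching of $[n]$, take the model whose nests are the matched pairs. Give it nest inverse temperatures 2, unit slopes and a uniform baseline. There are at least $\lfloor n/2\rfloor!$ such models, all in $\mathcal M_n$, and they satisfy $|\log(np_i(x))|\le6$ on $[-1,1]^n$.

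Let the oracle round $\log(np_i(x))$ to a multiple of $\varepsilon$. With $q$ queries and fixed coins, there are at most $(12/\varepsilon+2)^{qn}$ transcripts. Success with probability $1/2$ therefore requires

$$(12/\varepsilon+2)^{qn}\ge\tfrac12\lfloor n/2\rfloor!\,.$$

For fixed $q$, this forces $\varepsilon=O(n^{-1/(2q)})$. ∎
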